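# FedAvg without a Drift Lemma: A Short Convergence Proof for Class-Imbalanced Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nair M, Jagadeesh and Datta recently bounded the convergence rate of FedAvg in terms of the mismatch between local and global class proportions. Like the standard analyses for heterogeneous clients, their argument needs a separate estimate of how far the local models drift within a round. We prove their theorem without such an estimate. We recentre each local gradient and expand the descent term before averaging, so that the drift cancels on every sample path. What remains is a variance computation. The proof is self-contained and uses the same assumptions. It also relaxes the condition $T\ge100L^2E$ to $T\ge9L^2E$ and reduces the factor $(E-1)^2$ in the bound to $E-1$.

## I. Introduction

In Federated Learning (FL), clients train a common model on data whose class proportions may differ widely. Under FedAvg [2], each client takes several gradient steps between aggregations, and these differences pull the local models apart. The main theorem of Nair M, Jagadeesh and Datta [1, Theorem 1] quantifies the effect. It separates the cost of unequal class proportions, which data augmentation can reduce, from the cost of differences within a class. Their augmentation scheme rests on this theorem, but its proof is only sketched, and the key drift estimate is stated without derivation. We give a complete proof in which that estimate is not needed.

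### A. Motivation

Analyses of FedAvg for smooth nonconvex losses fall into two groups, according to their treatment of client drift (Table I).

The first group proves a *drift lemma*. The drift depends on the local gradients, which in turn depend on the drift. This circularity is resolved either by unrolling a recursion over the local steps [3]–[5], or by solving an inequality that has the drift on both sides [6], [7]. The solution is then substituted into a descent inequality. The sketch in [1] uses a lemma of this kind, as does recent work on more general noise models [8, Lemma 6]. The most direct earlier route to the theorem that we know is the analysis of Wang et al. [7], combined with the class-wise decomposition of [1].

The second group avoids the circularity by restricting the problem. Yu, Yang and Zhu [9] bound the drift through a uniform bound on the second moments of the stochastic gradients. Their drift term does not decrease as the clients become more alike, so it cannot show the effect of class proportions. Zhou and Cong [10] cancel the drift against negative squared gradient norms in the descent inequality; the same negative terms appear in [11, Lemma C.1]. This is the closest antecedent of our proof, but it requires all clients to have the same loss.

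Two questions follow. (i) Can the drift also be cancelled when the clients have different losses? (ii) Does the cancellation retain the full dependence on class imbalance and the variance reduction due to averaging?

**Table I.** Treatment of client drift. HD: covers heterogeneous clients, with a bound in terms of their dissimilarity. DL: needs a drift lemma.

| Approach | HD | DL | Treatment of the drift |
|---|---|---|---|
| Class-wise analysis [1] | yes | yes | Estimate stated, then substituted twice |
| Recursion [3]–[5] | yes | yes | Unrolled over local steps, then substituted |
| Implicit inequality [6], [7] | yes | yes | Solved for, then substituted |
| Bounded gradients [9] | no | no | Bounded by assumption |
| Identical clients [10] | no | no | Cancelled in expectation |
| **This paper** | **yes** | **no** | **Cancelled on every sample path** |

### B. Contributions

We answer both questions affirmatively. We subtract from each local gradient the client's offset from the global gradient at the start of the round, and we count this offset as part of the noise. The cancellation of [10] then works for arbitrary smooth clients, and it becomes a deterministic inequality (Lemma 1). The offsets have weighted mean zero, so they add nothing to the variance of the server update. One summation and one expectation then give the theorem.

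The recentred gradient is familiar as the corrected direction of SVRG [12], DANE [13] and SCAFFOLD [3]. Those methods use it to change the algorithm, whereas here it occurs only in the analysis of unmodified FedAvg. The class-wise decomposition of the offset is due to [1], and we rederive it. Rates of the same order under a generic dissimilarity assumption are known [5], [7]. Our contribution is the shorter proof, which to our knowledge has not appeared before.

## II. System Model for Class-Imbalanced FL

We use the model of [1], with $K$ clients and $C$ classes. Client $k$ holds a fraction $p_k$ of all samples, and a fraction $\pi_k(c)$ of its own samples belongs to class $c$. The global proportion of class $c$ is $\pi(c)=\sum_kp_k\pi_k(c)>0$. Let $F_k:\mathbb R^d\to\mathbb R$ be the mean loss at client $k$. The global loss is $F=\sum_kp_kF_k$, and $\mathbf w^*$ denotes a minimizer of $F$.

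FedAvg starts from a fixed $\mathbf w^{(0)}$ and has learning rate $\eta>0$. In round $t$, every client sets $\mathbf w_k^{(t,0)}=\mathbf w^{(t)}$ and takes $E\ge1$ steps along stochastic gradients $\mathbf g_k^{(t,i)}$, $0\le i<E$. The server then averages the results:

$$
\mathbf w_k^{(t,i+1)}=\mathbf w_k^{(t,i)}-\eta\,\mathbf g_k^{(t,i)},
\qquad
\mathbf w^{(t+1)}=\sum_kp_k\mathbf w_k^{(t,E)}.
\tag{1}
$$

We write $\mathcal F_{t,i}$ for the history of all clients just before the gradients $\mathbf g_k^{(t,i)}$ are drawn.

## III. Convergence Analysis

Let $F_{k,c}$ be the mean loss over the class-$c$ samples of client $k$, taken to be zero if there are none. Let $\bar F_c=\sum_kp_k\pi_k(c)F_{k,c}/\pi(c)$ be the mean loss over all class-$c$ samples. Then

$$
F_k=\sum_c\pi_k(c)F_{k,c},\qquad F=\sum_c\pi(c)\bar F_c.
\tag{2}
$$

Denote the sampling noise by $\boldsymbol\varepsilon_k^{(t,i)}=\mathbf g_k^{(t,i)}-\nabla F_k(\mathbf w_k^{(t,i)})$. The assumptions are those of [1], and each holds for all indices and all $\mathbf w$.

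- **A1 (Smoothness).** $\nabla F_k$ is $L$-Lipschitz.
- **A2 (Unbiasedness).** $\mathbb E[\boldsymbol\varepsilon_k^{(t,i)}\mid\mathcal F_{t,i}]=\mathbf 0$.
- **A3 (Class gradients).** $\|\nabla\bar F_c(\mathbf w)\|\le G$.
- **A4 (Variance and independence).** $\mathbb E[\|\boldsymbol\varepsilon_k^{(t,i)}\|^2\mid\mathcal F_{t,i}]\le\sigma^2$, and $\boldsymbol\varepsilon_1^{(t,i)},\dots,\boldsymbol\varepsilon_K^{(t,i)}$ are independent given $\mathcal F_{t,i}$.
- **A5 (Within-class heterogeneity).** $\|\sum_c\pi_k(c)(\nabla F_{k,c}(\mathbf w)-\nabla\bar F_c(\mathbf w))\|\le\Gamma_k$.

The bound involves the initial gap $\Delta=F(\mathbf w^{(0)})-F(\mathbf w^*)$ and the quantities

$$
\sigma_g^2=\sigma^2\sum_kp_k^2,\qquad
\mathcal I=\sum_kp_k\|\pi_k-\pi\|_2^2,\qquad
\Gamma=\sum_kp_k\Gamma_k^2.
$$

Consider one round and drop the index $t$. Write $\mathbf w=\mathbf w^{(t)}$, $\mathbf w^+=\mathbf w^{(t+1)}$ and $\mathbf a=\nabla F(\mathbf w)$. The *offset* of client $k$ is $\mathbf b_k=\nabla F_k(\mathbf w)-\mathbf a$. We split each stochastic gradient into a recentred gradient and a residual:

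$$
\mathbf g_k^i=\mathbf v_k^i+\mathbf r_k^i,\qquad
\mathbf v_k^i=\nabla F_k(\mathbf w_k^i)-\mathbf b_k,\qquad
\mathbf r_k^i=\mathbf b_k+\boldsymbol\varepsilon_k^i.
\tag{3}
$$

For scalars or vectors $x_k^i$, let $\mathsf Mx=\frac1E\sum_{i<E}\sum_kp_kx_k^i$ be their mean over clients and local steps. In this notation, (1) reads $\mathbf w^+=\mathbf w-\eta E\,\mathsf M\mathbf g$.

**Lemma 1.** *Assume A1 and $\eta LE\le\frac13$, and put $\rho=\eta^2L^2E(E-1)$. For every realization of the stochastic gradients,*

$$
\|\mathbf a\|^2\le\frac{2\,(F(\mathbf w)-F(\mathbf w^+))}{\eta E}
-2\langle\mathbf a,\mathsf M\mathbf r\rangle
+2\eta LE\,\|\mathsf M\mathbf r\|^2
+\rho\,\mathsf M\|\mathbf r\|^2.
\tag{4}
$$

*Proof.* Given in Appendix A.

The first term on the right of (4) telescopes. The other three involve only $\mathbf a$ and the residuals, whose moments follow directly from the assumptions.

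**Theorem 1.** *Assume A1–A5. If $\eta LE\le\frac13$, then for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w^{(t)})\|^2
\le\frac{2\Delta}{\eta ET}+2\eta L\sigma_g^2
+\eta^2L^2E(E-1)\,(2CG^2\mathcal I+2\Gamma+\sigma^2).
\tag{5}
$$

*In particular, if $T\ge9L^2E$ and $\eta=1/\sqrt{ET}$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf w^{(t)})\|^2
\le\frac{2\Delta}{\sqrt{ET}}+\frac{2L\sigma_g^2}{\sqrt{ET}}
+\frac{2(E-1)L^2\,(CG^2\mathcal I+\Gamma+\sigma^2)}{T}.
\tag{6}
$$

*Proof.* Given in Appendix B.

**Remark 1.** Theorem 1 of [1] asserts (6) for $T\ge100L^2E$, with unspecified absolute constants and with $(E-1)^2$ in place of $E-1$. Since $E-1\le(E-1)^2$ for every integer $E\ge1$, that theorem follows in full.

### A. Why No Drift Lemma Is Needed

The proof of Lemma 1 applies the identity $-2\langle\mathbf a,\mathbf v\rangle=\|\mathbf v-\mathbf a\|^2-\|\mathbf a\|^2-\|\mathbf v\|^2$ after recentring and before averaging. Both choices matter. Without recentring, the term $\mathsf M\|\mathbf v-\mathbf a\|^2$ would equal $\sum_kp_k\|\mathbf b_k\|^2$ already for $E=1$, with no small factor. If we averaged first, as in [5], [7], the negative term would be only $-\|\mathsf M\mathbf v\|^2$, which does not control the movement of individual clients.

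Our proof shares with [7] the elementary step of bounding a displacement by the gradients that produced it. From there, the route of [7] takes four further steps:

1. It bounds those gradients in terms of the displacement again.
2. It solves the resulting implicit inequality.
3. It converts the local gradient norms in the solution into the global gradient norm.
4. It absorbs the resulting multiple of $\|\nabla F(\mathbf w)\|^2$ into the descent term.

Here these steps are replaced by the check $\rho+2\eta LE\le1$.

### B. Dependence on the Sampling Noise

The bounds of [5], [7] have a smaller noise contribution to the last term than [1] claims. This refinement is not needed for Theorem 1, but it follows by changing one line. In (7) below, use

$$
\Big\|\sum_{j<i}\mathbf g_k^j\Big\|^2\le2i\sum_{j<E}\|\mathbf v_k^j\|^2+2\|\mathbf s_k^i\|^2,
\qquad \mathbf s_k^i=\sum_{j<i}\mathbf r_k^j.
$$

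Then (8) and (4) hold with $2\eta^2L^2\,\mathsf M\|\mathbf s\|^2$ in place of $\rho\,\mathsf M\|\mathbf r\|^2$. The orthogonality relations in Appendix B give

$$
\mathbb E\|\mathbf s_k^i\|^2\le i^2\,\mathbb E\|\mathbf b_k\|^2+i\sigma^2\le iE\,\big(\mathbb E\|\mathbf b_k\|^2+\sigma^2/E\big).
$$

Averaging over $i$ and $k$ shows that $\sigma^2$ may be replaced by $\sigma^2/E$ in the last terms of (5) and (6).

## Appendix

### A. Proof of Lemma 1

By (3), $\mathbf v_k^i-\mathbf a=\nabla F_k(\mathbf w_k^i)-\nabla F_k(\mathbf w)$. Hence A1, (1) and the Cauchy–Schwarz inequality give

$$
\|\mathbf v_k^i-\mathbf a\|^2
\le\eta^2L^2\Big\|\sum_{j<i}\mathbf g_k^j\Big\|^2
\le\eta^2L^2\,i\sum_{j<E}\|\mathbf g_k^j\|^2.
\tag{7}
$$

The mean of $i$ over $0\le i<E$ is $(E-1)/2$, so

$$
\mathsf M\|\mathbf v-\mathbf a\|^2\le\tfrac\rho2\,\mathsf M\|\mathbf g\|^2
\le\rho\,\mathsf M\|\mathbf v\|^2+\rho\,\mathsf M\|\mathbf r\|^2.
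\tag{8}
$$

Since $\nabla F$ is $L$-Lipschitz, $F(\mathbf w^+)\le F(\mathbf w)+\langle\mathbf a,\mathbf w^+-\mathbf w\rangle+\frac L2\|\mathbf w^+-\mathbf w\|^2$. Therefore

$$
\begin{aligned}
\frac{2\,(F(\mathbf w^+)-F(\mathbf w))}{\eta E}+2\langle\mathbf a,\mathsf M\mathbf r\rangle
&\le-2\,\mathsf M\langle\mathbf a,\mathbf v\rangle+\eta LE\,\|\mathsf M\mathbf g\|^2\\
&=-\|\mathbf a\|^2-\mathsf M\|\mathbf v\|^2+\mathsf M\|\mathbf v-\mathbf a\|^2+\eta LE\,\|\mathsf M\mathbf g\|^2\\
&\le-\|\mathbf a\|^2-(1-\rho-2\eta LE)\,\mathsf M\|\mathbf v\|^2
+2\eta LE\,\|\mathsf M\mathbf r\|^2+\rho\,\mathsf M\|\mathbf r\|^2.
\end{aligned}
$$

The last step uses (8) and the convexity bound $\|\mathsf M\mathbf g\|^2\le2\,\mathsf M\|\mathbf v\|^2+2\|\mathsf M\mathbf r\|^2$. As $\rho+2\eta LE\le\frac19+\frac23<1$, the term in $\mathsf M\|\mathbf v\|^2$ can be dropped, which leaves (4). ∎

### B. Proof of Theorem 1

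Fix a round. By (2), the offset splits as in [1]:

$$
\mathbf b_k=\sum_c(\pi_k(c)-\pi(c))\nabla\bar F_c(\mathbf w)
+\sum_c\pi_k(c)\big(\nabla F_{k,c}(\mathbf w)-\nabla\bar F_c(\mathbf w)\big).
$$

Thus A3, A5 and the Cauchy–Schwarz inequality give $\|\mathbf b_k\|\le\sqrt C\,G\|\pi_k-\pi\|_2+\Gamma_k$, and so $\sum_kp_k\|\mathbf b_k\|^2\le2CG^2\mathcal I+2\Gamma$. Also, $\|\mathbf a\|\le G$ by (2) and A3.

The vectors $\mathbf a$ and $\mathbf b_k$ are therefore bounded, and they are determined at the start of the round. By A2, each noise vector $\boldsymbol\varepsilon_k^i$ is orthogonal to them for the inner product $\mathbb E\langle\cdot,\cdot\rangle$. Distinct noise vectors are orthogonal as well. For different steps this follows from A2 by conditioning at the later step, and for different clients at the same step it follows from A2 and A4.

Since $\sum_kp_k\mathbf b_k=\mathbf 0$, we have $\mathsf M\mathbf r=\mathsf M\boldsymbol\varepsilon$. Consequently,

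$$
\begin{aligned}
\mathbb E\langle\mathbf a,\mathsf M\mathbf r\rangle&=0,\\
\mathbb E\|\mathsf M\mathbf r\|^2&=\frac1{E^2}\sum_{i,k}p_k^2\,\mathbb E\|\boldsymbol\varepsilon_k^i\|^2\le\frac{\sigma_g^2}{E},\\
\mathbb E\,\mathsf M\|\mathbf r\|^2&=\mathbb E\sum_kp_k\|\mathbf b_k\|^2+\mathbb E\,\mathsf M\|\boldsymbol\varepsilon\|^2\le2CG^2\mathcal I+2\Gamma+\sigma^2.
\end{aligned}
\tag{9}
$$

Now average (4) over $t=0,\dots,T-1$. The loss differences sum to $F(\mathbf w^{(0)})-F(\mathbf w^{(T)})\le\Delta$. Taking expectations and inserting (9) gives (5).

If $\eta=1/\sqrt{ET}$ and $T\ge9L^2E$, then $\eta LE=L\sqrt{E/T}\le\frac13$, and (5) gives (6). ∎
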